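# The Limits of Cost Sharing in the Logic of Blameworthiness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Naumov axiomatized blameworthiness graded by the cost of prevention. Their completeness proof divides the cost of a joint action into shares that can be arbitrarily small. We ask what remains of their theorem when every action other than doing nothing costs at least one unit. For $n$ agents and degrees no smaller than a positive integer $k$, the answer depends on a combinatorial threshold $\kappa(n)$. If $k\ge\kappa(n)$, their system is still strongly complete. If $k<\kappa(n)$, no system with finitely many schematic axioms and rules is sound and complete. We prove that $9n/32\le\kappa(n)\le\lceil n/3\rceil$, whereas dividing costs evenly requires $k\ge n$.

## 1 Introduction

In August 2014, a commuter at Stirling station in Perth, Australia, slipped and trapped his leg between a train and the platform. Dozens of passengers got off and pushed against the carriage until it tilted enough to free him. The effort was shared, but it could not be shared in arbitrarily small portions, because each helper had to interrupt a journey and join the line. Also, one indispensable contribution consisted of doing nothing: the driver had to leave the train where it stood.

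Had the passengers not helped, one could measure their blame by the sacrifice that help would have required [Halpern and Kleiman-Weiner, 2018]. Cao and Naumov [2019] formalized this with a modality $\mathsf B^s_C\varphi$, which says that $\varphi$ holds although coalition $C$ could have prevented it at a total cost of at most $s$. The number $s$ is called the degree. Building on logics of coalition power [Pauly, 2002], bounded resources [Alechina et al., 2011], and blameworthiness [Naumov and Tao, 2019], they proved a strong completeness theorem for this modality.

In their canonical game, a coalition $C$ prevents a statement at cost $s$ when each member casts a vote that costs $s/|C|$. Since all members vote, two overlapping coalitions can never carry out different plans at once. This is why their axioms only need to combine disjoint coalitions. If acting has a minimum price, however, a large coalition with a small budget must leave some members idle, and an idle agent can take part in two plans at the same time.

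In this paper we study *priced* games, in which every action except the idle one costs at least 1. Suppose that there are $n$ agents and that all degrees are at least a positive integer $k$. Even sharing produces a priced game when $k\ge n$. We show that the exact condition is $k\ge\kappa(n)$, for a combinatorial parameter satisfying
$$\frac{9n}{32}\le\kappa(n)\le\left\lceil\frac n3\right\rceil .$$
At or above this threshold, the system of Cao and Naumov is strongly complete for priced games. Below it, no finite list of schematic axioms and rules is sound and complete. Thus, the requirement $k\ge n$ can be relaxed by a factor of about 3, but not by a factor greater than $32/9\approx3.56$.

For example, let costs and degrees be whole numbers of cents, let only idleness be free, and let degrees be at least one dollar. The original system is then complete for up to 300 agents, and no finite schematic system is sound and complete for 356 or more. If all degrees are allowed, four agents already rule out such a system.

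The lower bound on $\kappa(n)$ concerns stable sets for arbitrary intersecting families. The special case in which each family consists of the majorities of an out-neighborhood has been studied in digraph coloring. There, stable sets containing a fraction $1/4$, $1/3.9602$, and $140/523$ of the vertices follow from the results of Kreutzer et al. [2017], Anastos et al. [2019], and Ben-Ameur and Maddaloni [2026], respectively. Those theorems do not cover general families, but we borrow from the first two papers the idea of sampling a random set and deleting its offending elements. Conditions on sets that meet in one point, similar to ours, occur in the coloring of directed hypergraphs [Keszegh, 2022] and in list coloring with separation [Kratochvíl et al., 1998]. Our non-axiomatizability proof follows a method from algebraic logic, in which one builds a defective structure whose small substructures are all correct [Monk, 1964; Jónsson, 1991].

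Sections 2 and 3 present the semantics and the axioms. Section 4 bounds the threshold. Sections 5 and 6 treat the two sides of the threshold, and Section 7 states what remains open.

## 2 Syntax and Semantics

Fix a set $\mathcal A$ of $n\ge1$ agents and a countably infinite set of propositional variables. Subsets of $\mathcal A$ are called coalitions. Definitions 1–3 are those of Cao and Naumov, apart from the restriction on degrees.

**Definition 1.** For a set $S$ of non-negative reals, language $\Phi(S)$ is given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf N\varphi\mid\mathsf B^s_C\varphi\qquad(C\subseteq\mathcal A,\ s\in S).$$
Let $\Phi=\Phi([0,\infty))$ and $\Phi_k=\Phi([k,\infty))$.

Throughout, $k$ is a positive integer. We abbreviate $\neg\mathsf N\neg$ as $\overline{\mathsf N}$.

**Definition 2.** A *game* $(\Delta,\|\cdot\|,d_0,\Omega,P,\pi)$ consists of

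1. a set $\Delta$ of actions, each with a real cost $\|d\|\ge0$,
2. an *idle* action $d_0\in\Delta$ of cost zero,
3. a set $\Omega$ of outcomes and a set $P\subseteq\Delta^{\mathcal A}\times\Omega$ of plays,
4. a set $\pi(p)\subseteq P$ for each variable $p$.

A *profile* of coalition $C$ is a function $\gamma\in\Delta^C$. Its cost is $\|\gamma\|=\sum_{a\in C}\|\gamma(a)\|$. Profiles of $\mathcal A$ are called complete. We write $\gamma=_C\delta$ if $\gamma$ and $\delta$ agree on $C$.

**Definition 3.** For a play $w$, the relation $w\Vdash\varphi$ has the usual Boolean clauses, and

1. $w\Vdash p$ iff $w\in\pi(p)$,
2. $w\Vdash\mathsf N\varphi$ iff $\varphi$ holds at all plays,
3. $w\Vdash\mathsf B^s_C\varphi$ iff $w\Vdash\varphi$ and some profile of $C$ of cost at most $s$ prevents $\varphi$.

Here $\gamma\in\Delta^C$ *prevents* $\varphi$ if $\varphi$ fails at every play $(\delta,\omega)$ with $\delta=_C\gamma$. A formula is *valid* in a class of games if it holds at all plays of all games in the class.

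**Definition 4.** A game is *priced* if $\|d\|\ge1$ for each $d\ne d_0$. It is a *unit game* if $\Delta$ and $\Omega$ are finite, each complete profile occurs in a play, and $\|d\|=1$ for each $d\ne d_0$.

In the running example of Cao and Naumov, a passer-by either ignores a victim for free or helps at a fixed cost. After rescaling, this is a unit game.

The next definition chooses which members of each coalition act, so that overlapping coalitions still cannot carry out different plans at once.

**Definition 5.** A *roster* assigns a set $R(C)\subseteq C$ to each coalition $C$ so that, for all coalitions $C$ and $D$,
$$C\cap D\neq\varnothing\quad\text{implies}\quad C\cap D\cap\big(R(C)\cup R(D)\big)\ne\varnothing .$$
Its *width* is $\max_C|R(C)|$. The *threshold* $\kappa(n)$ is the least width of a roster on $n$ agents.

Taking $C=D$ shows that $R(C)$ is nonempty whenever $C$ is. Even sharing corresponds to the roster $R(C)=C$. Figure 1 shows that, with three agents, one acting member per coalition is enough.

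| $C$ | $a$ | $b$ | $c$ | $a,b$ | $b,c$ | $c,a$ | $a,b,c$ |
|---|---|---|---|---|---|---|---|
| $R(C)$ | $a$ | $b$ | $c$ | $b$ | $c$ | $a$ | $a$ |

*Figure 1: A roster of width one.*

## 3 Axioms

The system of Cao and Naumov consists of the propositional tautologies, the rules of Modus Ponens and Necessitation (from $\varphi$ infer $\mathsf N\varphi$), and the following axioms:

1. Truth: $\mathsf N\varphi\to\varphi$ and $\mathsf B^s_C\varphi\to\varphi$,
2. Distributivity: $\mathsf N(\varphi\to\psi)\to(\mathsf N\varphi\to\mathsf N\psi)$,
3. Negative Introspection: $\neg\mathsf N\varphi\to\mathsf N\neg\mathsf N\varphi$,
4. None to Blame: $\neg\mathsf B^s_\varnothing\varphi$,
5. Monotonicity: $\mathsf B^s_C\varphi\to\mathsf B^t_D\varphi$, for $C\subseteq D$ and $s\le t$,
6. Joint Responsibility: $\overline{\mathsf N}\mathsf B^s_C\varphi\wedge\overline{\mathsf N}\mathsf B^t_D\psi\to(\varphi\vee\psi\to\mathsf B^{s+t}_{C\cup D}(\varphi\vee\psi))$, for disjoint $C$ and $D$,
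7. Blame for Cause: $\mathsf N(\varphi\to\psi)\to(\mathsf B^s_C\psi\to(\varphi\to\mathsf B^s_C\varphi))$,
8. Fairness: $\mathsf B^s_C\varphi\to\mathsf N(\varphi\to\mathsf B^s_C\varphi)$.

We write $X\vdash\varphi$ if $\varphi$ follows by Modus Ponens from $X$ and the theorems of this system. We write $\vdash_k$ for the same system restricted to language $\Phi_k$.

**Theorem 1** [Cao and Naumov, 2019]. *For $X\cup\{\varphi\}\subseteq\Phi$, we have $X\vdash\varphi$ iff $\varphi$ holds at each play of each game at which all formulae of $X$ hold.*

**Lemma 1.** *If $X\cup\{\varphi\}\subseteq\Phi_k$ and $X\vdash\varphi$, then $X\vdash_k\varphi$.*

*Proof.* Throughout the derivation, replace each maximal subformula of the form $\mathsf B^s_C\psi$ with $s<k$ by a fixed contradiction $\bot$. This leaves $\Phi_k$ unchanged and preserves tautologies and both rules. An axiom whose displayed degrees are all at least $k$ remains an axiom. Any other axiom becomes either a tautology or, in the case of Joint Responsibility, an implication with $\overline{\mathsf N}\bot$ as a conjunct of its premise. That conjunct is refutable by Necessitation. ⊠

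Our negative result applies to all systems of the following kind.

**Definition 6.** A *schematic system* in $\Phi(S)$ is a set of rules $\varphi_1,\dots,\varphi_r\,/\,\varphi$ in this language, where $r\ge0$. Each rule may be applied under any substitution of formulae for variables. The system has *finite rank* if there is a number $m$ such that each rule contains at most $m$ variables. It *axiomatizes* a class of games if its theorems are exactly the formulae of $\Phi(S)$ valid in that class.

Any finite list of axiom schemata and rule schemata, with arbitrary side conditions on coalitions and degrees, gives a system of finite rank. In particular, $\vdash_k$ is such a system once the tautologies are replaced by a standard finite list of propositional axioms.

## 4 The Threshold

We first describe $\kappa(n)$ in two other ways. A family of sets is *intersecting* if any two of its members, equal or not, have a common element.

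**Definition 7.** An *excuse system* assigns to each agent $x$ an intersecting family $\mathcal F_x$ of subsets of $\mathcal A\setminus\{x\}$. A set *excuses* $x$ if it contains a member of $\mathcal F_x$. A set is *stable* if it excuses none of its elements.

Note that subsets of stable sets are stable.

**Lemma 2.** *The following statements are equivalent.*

1. *$\kappa(n)\le k$.*
2. *One can choose an agent $h(C)\in C$ in each coalition of size $k+1$ so that $h(C)\ne h(D)$ whenever $|C\cap D|=1$.*
3. *Some excuse system has no stable set of size $k+1$.*

*Proof.* $(1\Rightarrow2)$: Take a roster $R$ of width at most $k$ and choose $h(C)\in C\setminus R(C)$. If $C\cap D=\{x\}$, then $x\in R(C)\cup R(D)$. Hence, $x$ is not chosen in both coalitions.

$(2\Rightarrow3)$: Let $\mathcal F_x=\{C\setminus\{x\}\mid h(C)=x\}$. This family is intersecting by statement 2 and because $k\ge1$. Each set $C$ of size $k+1$ excuses its element $h(C)$.

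$(3\Rightarrow1)$: Fix a linear order on $\mathcal A$. Given $C$, examine its elements in this order, and delete an element if the current set excuses it. Let $R(C)$ be what remains. The current set only shrinks, so $R(C)$ is stable. Thus, $|R(C)|\le k$.

Suppose that $C\cap D$ is nonempty and that all its elements are deleted in both runs. Let $x$ be its last element. When $x$ is examined, the two current sets have only $x$ in common, and each contains a member of $\mathcal F_x$. These two members are disjoint, which is impossible. Therefore, $R$ is a roster. ⊠

**Lemma 3.** $\kappa(n)\le\lceil n/3\rceil$.

*Proof.* Partition $\mathcal A$ into $\lceil n/3\rceil$ blocks of size at most three and order each block cyclically. If $y\ne x$ is the successor of $x$, let $\mathcal F_x=\{\{y\}\}$. If $x$ is alone in its block, let $\mathcal F_x=\varnothing$. Of any two agents in one block, one is the successor of the other. Hence, a stable set has at most one element in each block, and Lemma 2 applies. ⊠

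The next proof uses the inequality of Harris [1960]: for a uniformly random subset of a finite set, an increasing event $E_1$ and a decreasing event $E_2$ satisfy $\Pr[E_1\cap E_2]\le\Pr[E_1]\Pr[E_2]$.

**Lemma 4.** *Each excuse system has a stable set of size at least $9n/32$.*

*Proof.* If $n=1$, then $\mathcal A$ is stable. Let $n\ge2$. Enlarge each $\mathcal F_x$ to a maximal intersecting family of subsets of $\mathcal A\setminus\{x\}$. This creates no new stable sets. A maximal intersecting family is closed under supersets and contains exactly one set from each complementary pair.

For $Z\subseteq\mathcal A$, let $f_x(Z)=1$ if $Z$ excuses $x$, and $f_x(Z)=-1$ otherwise. Function $f_x$ is increasing and does not depend on whether $x\in Z$. It is also *odd*, meaning that $f_x(\mathcal A\setminus Z)=-f_x(Z)$. Let
$$U(Z)=\{y\mid f_y(Z)=-1\}.$$
Then $U$ is decreasing and $U(\mathcal A\setminus Z)=\mathcal A\setminus U(Z)$.

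Choose $Z,T\subseteq\mathcal A$ uniformly and independently. We delete excused agents from $Z$ in two rounds, the first of which affects only $T$:
$$W=(Z\setminus T)\cup\big(Z\cap T\cap U(Z)\big),\qquad I=W\cap U(W).$$
Set $I$ is stable because $I\subseteq U(W)\subseteq U(I)$.

**Claim 1.** *$\Pr[f(W)=1]\le3/8$ for each increasing odd function $f$ from subsets of $\mathcal A$ to $\{-1,1\}$.*

*Proof of Claim.* Fix $T$ and define
$$g_T(Z)=f\big((Z\setminus T)\cup(T\cap U(Z))\big).$$
Function $g_T$ is odd. When $Z\setminus T$ is fixed, $g_T(Z)$ is decreasing in $Z\cap T$, while $f(Z)$ is increasing in it. Set $W$ is contained both in $Z$ and in $(Z\setminus T)\cup(T\cap U(Z))$. Hence, $f(W)=1$ implies $f(Z)=g_T(Z)=1$.

Let $u_T=\mathbb E[f(Z)\mid Z\setminus T]$ and $v_T=\mathbb E[g_T(Z)\mid Z\setminus T]$. Both have mean zero, since $f$ and $g_T$ are odd. Apply the Harris inequality to $Z\cap T$ and then average over $Z\setminus T$:
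$$\Pr[f(W)=1\mid T]\le\mathbb E\left[\frac{1+u_T}2\cdot\frac{1+v_T}2\right]=\frac{1+\mathbb E[f(Z)\,v_T]}4.\tag{1}$$

Let $T'=\mathcal A\setminus T$. Variables $v_T$ and $v_{T'}$ depend on disjoint parts of $Z$, so they are independent. For $\alpha,\beta\in[-1,1]$ we have $|\alpha+\beta|\le1+\alpha\beta$. Thus,
$$\mathbb E[f(Z)v_T]+\mathbb E[f(Z)v_{T'}]\le\mathbb E\,|v_T+v_{T'}|\le1+\mathbb E[v_T]\,\mathbb E[v_{T'}]=1.\tag{2}$$
By (1) and (2), the conditional probabilities for $T$ and $T'$ add up to at most $3/4$. Averaging over $T$ proves the claim. ⊠

Fix an agent $x$. The events $x\in T$, $x\in Z$, and $f_x(Z)=-1$ are independent, and each has probability $1/2$. Together they imply $x\in I$, because $W\subseteq Z$.

The event $x\in Z\setminus T$ has probability $1/4$. On this event, $x\in I$ iff $f_x(W)=-1$. Set $W\setminus\{x\}$ does not depend on whether $x\in T$, and it can only shrink when $x$ is added to $Z$. Hence, by Claim 1,
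$$\Pr[f_x(W)=1\mid x\in Z\setminus T]\le\Pr[f_x(W)=1]\le\frac38 .$$
Therefore,
$$\Pr[x\in I]\ge\frac18+\frac14\cdot\frac58=\frac9{32},$$
and the expected size of $I$ is at least $9n/32$. ⊠

Estimate (2) is essentially the known bound for correlation distillation with erasure probability $1/2$; see [O'Donnell and Wright, 2012].

**Theorem 2.** $9n/32\le\kappa(n)\le\lceil n/3\rceil$.

*Proof.* By Lemma 2, some excuse system has no stable set of size greater than $\kappa(n)$. Lemma 4 now gives the lower bound. The upper bound is Lemma 3. ⊠

The two bounds sometimes determine the threshold. For example, $\kappa(3)=1$, $\kappa(4)=2$, and $\kappa(18)=6$.

## 5 Completeness

In this section we assume that $k\ge\kappa(n)$ and fix a roster $R$ of width at most $k$. We convert an arbitrary game $G=(\Delta,\|\cdot\|,d_0,\Omega,P,\pi)$ into a priced game $G'$ that language $\Phi_k$ cannot distinguish from it.

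A *plan* is a pair $(C,\gamma)$, where $C\ne\varnothing$ and $\gamma\in\Delta^C$. Its *price* is $\max(k,\|\gamma\|)$. Divide the price into shares among the members of $R(C)$ so that all shares but one are equal to 1. The remaining share is at least 1 because $|R(C)|\le k$.

**Definition 8.** The actions of $G'$ are the idle action $d_0$, a *veto* $d_1$ of cost 1, and all triples $(C,\gamma,a)$, where $(C,\gamma)$ is a plan and $a\in R(C)$. The cost of such a triple is the share of $a$.

A complete profile $\delta'$ *executes* plan $(C,\gamma)$ if $\delta'(a)=(C,\gamma,a)$ for all $a\in R(C)$ and $\delta'(a)=d_0$ for all $a\in C\setminus R(C)$.

Informally, the members on the roster pay for the plan, and the others consent to it by staying idle.

**Definition 9.** The outcomes of $G'$ are the plays of $G$. For $w=(\delta,\omega)\in P$, the pair $(\delta',w)$ is a play of $G'$ iff $\delta=_C\gamma$ for each plan $(C,\gamma)$ executed by $\delta'$. Variable $p$ holds at this play iff $w\in\pi(p)$.

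Game $G'$ is priced. The profile in which all agents are idle executes no plan, so every $w\in P$ occurs in a play of $G'$.

**Lemma 5.** *Distinct plans executed by the same profile have disjoint coalitions.*

*Proof.* Otherwise, by Definition 5, some common member is on the roster of one of the two coalitions. Its action is then a triple naming that plan. The other plan requires it either to be idle or to name the other plan. ⊠

**Lemma 6.** *$(\delta',w)\Vdash\varphi$ iff $w\Vdash\varphi$, for each play $(\delta',w)$ of $G'$ and each $\varphi\in\Phi_k$.*

*Proof.* We use induction on $\varphi$. The atomic and Boolean cases are immediate. The case of $\mathsf N$ holds because every $w\in P$ occurs in a play of $G'$. Formula $\mathsf B^s_\varnothing\psi$ is false everywhere in both games. It remains to show, for $C\ne\varnothing$ and $s\ge k$, that $C$ can prevent $\psi$ at cost at most $s$ in $G$ iff it can do so in $G'$.

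$(\Rightarrow)$: Let $\gamma$ prevent $\psi$ in $G$, with $\|\gamma\|\le s$. In $G'$, coalition $C$ can execute plan $(C,\gamma)$ at cost $\max(k,\|\gamma\|)\le s$. Each resulting outcome is a play of $G$ that agrees with $\gamma$, so it falsifies $\psi$. The induction hypothesis completes this direction.

$(\Leftarrow)$: Let $\gamma'$ prevent $\psi$ in $G'$, with $\|\gamma'\|\le s$. Extend $\gamma'$ to a complete profile $\delta''$ by assigning the veto to all agents outside $C$. Let $(D_1,\gamma_1),\dots,(D_r,\gamma_r)$ be the plans executed by $\delta''$. Because of the vetoes, each $D_j$ is a subset of $C$. By Lemma 5, these sets are pairwise disjoint.

Let $\gamma\in\Delta^C$ agree with $\gamma_j$ on each $D_j$ and be idle elsewhere. The members of $D_j$ pay the price of the $j$th plan under $\gamma'$, so
$$\|\gamma\|=\sum_j\|\gamma_j\|\le\|\gamma'\|\le s .$$
If a play $w''$ of $G$ agrees with $\gamma$, then $(\delta'',w'')$ is a play of $G'$ by Definition 9. This play falsifies $\psi$ by the choice of $\gamma'$. Hence, $w''\nVdash\psi$ by the induction hypothesis. Therefore, $\gamma$ prevents $\psi$ in $G$. ⊠

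**Theorem 3.** *Let $k\ge\kappa(n)$ and $X\cup\{\varphi\}\subseteq\Phi_k$. If $X\nvdash_k\varphi$, then some play of a priced game satisfies all formulae of $X$ and falsifies $\varphi$. If all degrees in $X\cup\{\varphi\}$ are integers, then this game can be chosen with integer costs.*

*Proof.* Lemma 1 and Theorem 1 give such a play in some game $G$. Lemma 6 transfers it to $G'$.

For the second statement, round the price of each plan up to an integer. The proof of Lemma 6 uses only that the price of $(C,\gamma)$ is at least $\|\gamma\|$, and that it is at most $s$ whenever $\|\gamma\|\le s$. Both facts remain true for integer degrees $s\ge k$. ⊠

## 6 Incompleteness

In this section we assume that $k<\kappa(n)$. We first find additional principles that are valid in priced games. We then show that no system of finite rank can account for all of them.

**Definition 10.** A *conflict graph* is a finite simple graph whose vertices $v$ are labeled with coalitions $C_v$ of size $k+1$, so that $|C_u\cap C_v|=1$ for each edge $uv$. A *solution* chooses an agent $h(v)\in C_v$ for each vertex so that $h(u)\ne h(v)$ for each edge $uv$.

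Labels may repeat. For a conflict graph $H=(V,E)$, let $\theta_H$ be the formula
$$\bigwedge_{v\in V}\overline{\mathsf N}\mathsf B^k_{C_v}p_v\ \to\ \bigvee_{uv\in E}\overline{\mathsf N}\mathsf B^{2k}_{C_u\cup C_v}(p_u\vee p_v),$$
where the variables $p_v$ are distinct.

**Lemma 7.** *If $H$ has no solution, then $\theta_H$ is valid in priced games.*

*Proof.* Assume the premise of $\theta_H$. Then each $p_v$ holds at some play and is prevented by a profile $\gamma_v$ of $C_v$ of cost at most $k$. Since $|C_v|=k+1$ and the game is priced, some agent $h(v)\in C_v$ is idle under $\gamma_v$.

Function $h$ is not a solution, so $h(u)=h(v)$ for some edge $uv$. Hence, $\gamma_u$ and $\gamma_v$ agree on the only common member of $C_u$ and $C_v$. Their union is a profile of cost at most $2k$ that prevents $p_u\vee p_v$. Thus, $\mathsf B^{2k}_{C_u\cup C_v}(p_u\vee p_v)$ holds at any play at which $p_u$ does. ⊠

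For example, let $n=4$ and $k=1$. Suppose that each of the six pairs of agents can prevent its own harm at cost 1. Two pairs must leave the same agent idle. These two pairs can prevent both harms at cost 2, although they overlap.

**Lemma 8.** *For each $L\ge2$, there is a conflict graph without a solution that has distinct vertices $v_1,\dots,v_L$ such that deleting any one of them leaves a graph with a solution.*

*Proof.* Consider the graph whose vertices are all coalitions of size $k+1$, two of them being adjacent if they share exactly one agent. By Lemma 2, it has no solution. In particular, it has an edge, so $n\ge2k+1$.

Delete edges one at a time until a solution first exists. Let $uv$ be the last deleted edge, with $C_u\cap C_v=\{x\}$. Every solution of the remaining graph has $h(u)=x$, since otherwise it would have been a solution before this deletion. By permuting the agents, we obtain the following for each coalition $D$ of size $k+1$ and each $y\in D$: a solvable conflict graph with a distinguished vertex, labeled $D$, at which every solution chooses $y$.

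This lets us *forbid* an agent $y\in C_w$ at a vertex $w$ of another graph. Choose $D$ with $D\cap C_w=\{y\}$, which is possible because $n\ge2k+1$. Add a fresh copy of the graph for $D$ and $y$, and join its distinguished vertex to $w$. The only constraint that this places on the old vertices is $h(w)\ne y$.

Next, choose successively coalitions $C_1,\dots,C_L$ of size $k+1$ and agents $x_1,\dots,x_{L-1}$ such that $C_j\cap C_{j+1}=\{x_j\}$ and consecutive agents are different. This uses $k+1\ge2$ and $n\ge2k+1$. Form a path $v_1,\dots,v_L$ with these labels. Forbid all agents except $x_1$ at $v_1$, all except $x_{L-1}$ at $v_L$, and all except $x_{j-1}$ and $x_j$ at every other $v_j$.

A solution would have $h(v_1)=x_1$, then $h(v_2)=x_2$, and so on up to $h(v_{L-1})=x_{L-1}$. This leaves no choice at $v_L$. If $v_i$ is deleted, let $h(v_j)=x_j$ for $j<i$ and $h(v_j)=x_{j-1}$ for $j>i$. Together with any solutions of the attached copies, this is a solution. ⊠

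Fix $m\ge1$. Let $H=(V,E)$ and $v_1,\dots,v_L$ be given by Lemma 8 for $L=2^m+1$. Let $\Omega=V\cup\{*\}$, where $*$ is a new element. Call a set $Y\subseteq V$ *light* if $|Y|\le2$ and $Y$ is not an edge.

We now define a structure $M$ that is not a game. It simply lists the sets of outcomes that each coalition is deemed able to prevent at each cost.

**Definition 11.** For a coalition $C$, a real $s\ge0$, and a set $Y\subseteq\Omega$, the triple $(C,s,Y)$ is *approved* if at least one of the following holds:

1. $Y=\varnothing$,
2. $Y=\{v\}$ for some $v\in V$ with $C_v\subseteq C$, and $s\ge k$,
3. $Y$ is light, $|C|\ge2k$, and $s\ge2k$,
4. $Y\subseteq V$, $|C|\ge2k+1$, and $s\ge2k+1$.

**Definition 12.** A *valuation* in $M$ assigns a set $[\![p]\!]\subseteq\Omega$ to each variable. Extend it to $\Phi$ by the Boolean operations and the clauses
$$[\![\mathsf N\varphi]\!]=\begin{cases}\Omega&\text{if }[\![\varphi]\!]=\Omega,\\ \varnothing&\text{otherwise,}\end{cases}\qquad
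[\![\mathsf B^s_C\varphi]\!]=\begin{cases}[\![\varphi]\!]&\text{if }(C,s,[\![\varphi]\!])\text{ is approved},\\ \varnothing&\text{otherwise.}\end{cases}$$
Formula $\varphi$ is *valid in $M$* if $[\![\varphi]\!]=\Omega$ under every valuation.

Since these clauses are compositional, substitution preserves validity in $M$.

**Lemma 9.** *Formula $\theta_H$ is not valid in $M$.*

*Proof.* Let $[\![p_v]\!]=\{v\}$. Each triple $(C_v,k,\{v\})$ is approved. No triple $(C,2k,\{u,v\})$ with $uv\in E$ is approved. Thus, $[\![\theta_H]\!]=\varnothing$. ⊠

The next lemma shows that $M$ can be realized by a game except at a single set of outcomes. Say that a profile $\gamma$ of $C$ *excludes* a set $Y$ if no play $(\delta,\omega)$ with $\delta=_C\gamma$ has $\omega\in Y$.

**Lemma 10.** *For each $i\le L$, there is a unit game $G_i$ with outcome set $\Omega$ such that*

1. *each outcome occurs in a play,*
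2. *for all $C$, $s$, and $Y\ne\{v_i\}$, coalition $C$ has a profile of cost at most $s$ that excludes $Y$ iff $(C,s,Y)$ is approved.*

*Proof.* Let $h$ be a solution of $H$ with $v_i$ deleted. An *order* is a triple $(D,A,Q)$, consisting of a coalition, its active part, and a target, of one of three types:

- type I: $(C_v,\ C_v\setminus\{h(v)\},\ \{v\})$, where $v\in V\setminus\{v_i\}$,
- type II: $(D,D,Q)$, where $|D|=2k$ and $Q$ is light,
- type III: $(D,D,V)$, where $|D|=2k+1$.

The actions of $G_i$ are $d_0$, a veto $d_1$, and all orders. Every action except $d_0$ costs 1. A complete profile *executes* order $(D,A,Q)$ if all members of $A$ choose this order and all members of $D\setminus A$ are idle. A pair $(\delta,\omega)$ is a play iff $\omega$ is not in the target of any order executed by $\delta$. The interpretation of the variables is arbitrary.

Outcome $*$ is possible under every profile, so $G_i$ is a unit game. If all agents are idle, no order is executed. This proves statement 1.

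$(\Leftarrow)$: Let $(C,s,Y)$ be approved, with $Y\ne\{v_i\}$. In case 1 of Definition 11, all members of $C$ stay idle. In cases 2, 3, and 4, a part of $C$ executes an order of type I, II, or III, respectively, whose target contains $Y$. The rest of $C$ stays idle.

$(\Rightarrow)$: Let $\gamma$ exclude $Y$, with $\|\gamma\|\le s$. Extend $\gamma$ by vetoes outside $C$ and consider the executed orders. Their coalitions lie inside $C$. Their targets cover $Y$, so $Y\subseteq V$. Their active parts are pairwise disjoint, so the total size $t$ of these parts satisfies $t\le|C|$ and $t\le s$.

If $t\ge2k+1$, then case 4 of Definition 11 applies. If no order is executed, then $Y=\varnothing$. Since $3k\ge2k+1$, only three possibilities remain.

**Case A:** the only executed order is of type I. Then case 1 or case 2 applies.

**Case B:** the only executed order is of type II. Subsets of light sets are light, so case 3 applies.

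**Case C:** exactly two orders are executed, both of type I, for vertices $u$ and $v$. Then $t=2k$ and $Y\subseteq\{u,v\}$. A common member of $C_u$ and $C_v$ must be idle in both orders, so it equals both $h(u)$ and $h(v)$. Since $h$ is a solution, $uv$ is not an edge. Hence, case 3 applies. ⊠

**Lemma 11.** *If a formula $\varphi\in\Phi$ has at most $m$ variables and is valid in unit games, then it is valid in $M$.*

*Proof.* Fix a valuation in $M$. The values of the variables of $\varphi$ generate a Boolean algebra of subsets of $\Omega$ with at most $2^m$ atoms. By Definition 12, the value of every subformula of $\varphi$ lies in this algebra. Since $L>2^m$, some singleton $\{v_i\}$ does not.

In game $G_i$, let $p$ hold at $(\delta,\omega)$ iff $\omega\in[\![p]\!]$. By induction on subformulae $\psi$ of $\varphi$,
$$(\delta,\omega)\Vdash\psi\quad\text{iff}\quad\omega\in[\![\psi]\!].$$
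The step for $\mathsf N$ uses statement 1 of Lemma 10. In the step for $\mathsf B^s_C\psi$, the induction hypothesis shows that preventing $\psi$ is the same as excluding $[\![\psi]\!]$. Statement 2 then applies because $[\![\psi]\!]\ne\{v_i\}$.

Formula $\varphi$ holds at all plays of $G_i$, and each outcome occurs in a play. Therefore, $[\![\varphi]\!]=\Omega$. ⊠

Lemma 11 is enough to handle axioms. To handle arbitrary rules, we use Löwenheim's classical substitution for solving Boolean equations.

**Theorem 4.** *Let $k<\kappa(n)$, and let $S$ contain $k$ and $2k$. Let $\mathcal K$ be any class of priced games that contains all unit games. Then no schematic system of finite rank in $\Phi(S)$ axiomatizes $\mathcal K$.*

*Proof.* Suppose that such a system exists, with at most $m$ variables in each rule. Construct $H$ and $M$ for this $m$. We show by induction on derivations that every theorem is valid in $M$.

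Consider an application of a rule $\varphi_1,\dots,\varphi_r\,/\,\varphi$ under a substitution $\sigma$. If $r=0$, then $\varphi$ is itself a theorem. It is therefore valid in $\mathcal K$, and so $\sigma\varphi$ is valid in $M$ by Lemma 11.

Let $r>0$ and $\chi=\varphi_1\wedge\dots\wedge\varphi_r$. The formulae $\sigma\varphi_j$ are theorems, so they are valid in $\mathcal K$. Define a substitution $\mu$ by
$$\mu p=(\mathsf N\chi\wedge p)\vee(\neg\mathsf N\chi\wedge\sigma p).$$
In a given game, $\mathsf N\chi$ holds either at all plays or at none. In the first case, $\mu\psi$ is equivalent to $\psi$ at all plays, for every formula $\psi$. In the second case, it is equivalent to $\sigma\psi$. Hence, each $\mu\varphi_j$ is valid in $\mathcal K$ and is thus a theorem.

By the rule, $\mu\varphi$ is a theorem, so it is valid in $\mathcal K$. The first case above now shows that $\mathsf N\chi\to\varphi$ is valid in $\mathcal K$. This formula has at most $m$ variables. By Lemma 11, it is valid in $M$, and so is its instance $\mathsf N\sigma\chi\to\sigma\varphi$. By the induction hypothesis, $\sigma\chi$ is valid in $M$. Therefore, so is $\sigma\varphi$.

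By Lemma 9, $\theta_H$ is not a theorem. However, it belongs to $\Phi(S)$ and is valid in $\mathcal K$ by Lemma 7. This is a contradiction. ⊠

For $n\ge4$, Theorem 2 gives $\kappa(n)\ge2$. Theorem 4 with $k=1$ then shows that no system of finite rank axiomatizes priced games in the full language $\Phi$.

We can now put the two sides of the threshold together.

**Theorem 5.** *For $n$ agents and a positive integer $k$, the following statements are equivalent.*

1. *$k\ge\kappa(n)$.*
2. *System $\vdash_k$ is sound and strongly complete for priced games.*
3. *Some schematic system of finite rank in $\Phi_k$ axiomatizes priced games.*

*All three hold if $n\le3k$, and all three fail if $n>32k/9$.*

*Proof.* Statement 1 implies statement 2 by Theorem 3 and the soundness part of Theorem 1. Statement 2 implies statement 3 because $\vdash_k$ has finite rank. Statement 3 implies statement 1 by Theorem 4. The last sentence follows from Theorem 2. ⊠

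## 7 Conclusion

When every non-idle action costs at least one unit, the completeness theorem of Cao and Naumov survives for degrees down to $\kappa(n)$. For any smaller positive integer bound on the degrees, no schematic system of finite rank can replace theirs.

We have located $\kappa(n)$ between $9n/32$ and $\lceil n/3\rceil$, but we have not determined it for all $n$. Proving that the upper bound is exact would have a consequence outside logic. Given a loopless digraph, let $\mathcal F_x$ consist of the sets that contain more than half of the out-neighbors of $x$. By Lemma 2, the digraph would then have a stable set containing at least a third of its vertices. Kreutzer et al. [2017] note that this follows from their majority 3-coloring conjecture, and they prove it for minimum out-degree at least 22.

## References

- N. Alechina, B. Logan, H. N. Nguyen, and A. Rakib. Logic for coalitions with bounded resources. *Journal of Logic and Computation*, 21(6), 2011.
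- M. Anastos, A. Lamaison, R. Steiner, and T. Szabó. Majority colorings of sparse digraphs. arXiv:1911.01954, 2019.
- W. Ben-Ameur and A. Maddaloni. Fractional majority coloring of digraphs: bounds and inapproximability. arXiv:2610.11997, 2026.
- R. Cao and P. Naumov. The limits of morality in strategic games. arXiv:1901.08467, 2019.
- J. Y. Halpern and M. Kleiman-Weiner. Towards formal definitions of blameworthiness, intention, and moral responsibility. In *AAAI*, 2018.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.
- B. Jónsson. The theory of binary relations. In *Algebraic Logic*. North-Holland, 1991.
- B. Keszegh. Coloring directed hypergraphs. arXiv:2205.11271, 2022.
- J. Kratochvíl, Zs. Tuza, and M. Voigt. Brooks-type theorems for choosability with separation. *Journal of Graph Theory*, 27, 1998.
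- S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, and D. R. Wood. Majority colourings of digraphs. *Electronic Journal of Combinatorics*, 24(2), 2017.
- J. D. Monk. On representable relation algebras. *Michigan Mathematical Journal*, 11, 1964.
- P. Naumov and J. Tao. Blameworthiness in strategic games. In *AAAI*, 2019.
- R. O'Donnell and J. Wright. A new point of NP-hardness for Unique Games. In *STOC*, 2012.
- M. Pauly. A modal logic for coalitional power in games. *Journal of Logic and Computation*, 12(1), 2002.
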